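# Universality of q-Metric Representations of Network Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network assigns unconstrained dissimilarities to some pairs of nodes, and a projection replaces them by distances with a prescribed structure. Segarra, Carlsson, Mémoli and Ribeiro proved that when this structure is the $q$-triangle inequality, two axioms leave only the canonical projection, which minimizes the $q$-norm of the weights along paths. We show that the $q$-triangle inequality need not be prescribed. Let the target be any class of finite dissimilarity spaces that is invariant under changes of units and can represent two well-separated clusters. If a projection onto it satisfies the two axioms, then there is a unique $q\in(0,\infty]$ such that its output on every $n$-node network lies between the canonical $q$-metric and $n^{o(1)}$ times that $q$-metric. In particular, the target contains every $q$-metric space. For finite $q$ we determine the optimal factor, including the leading constant of its logarithm. We also characterize the scale-invariant classes on which it suffices to impose the Axiom of Projection, and we prove a dichotomy for projections that satisfy this axiom only approximately.

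## I. Introduction

Relational data usually arrives as a network, that is, as a list of dissimilarities between some pairs of objects. The entries of this list need not be related to one another. Algorithms for search, clustering and combinatorial optimization, on the other hand, rely on inequalities that bound one distance in terms of others. It is therefore useful to project a network onto a class of spaces in which such inequalities hold.

This involves two choices: a target class, and a map onto it. Segarra, Carlsson, Mémoli and Ribeiro [1] settled the second choice when the target consists of the $q$-metric spaces, in which $d(x,z)^q\le d(x,y)^q+d(y,z)^q$. They require that members of the target be left unchanged and that reducing dissimilarities never increase output distances. Their main theorem states that exactly one map, the canonical projection $\mathcal P_q^*$, meets both requirements.

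That theorem says nothing about the first choice. One could instead impose a relaxed triangle inequality, a bound on angles, or an infinite list of conditions on larger configurations, and hope to obtain essentially different representations. We prove that for nondegenerate scale-invariant targets this cannot happen: up to a subpolynomial factor, the canonical projections are the only ones.

### A. Related work and contributions

The axiomatic study of projections goes back to Jardine and Sibson [2], and Carlsson and Mémoli characterized single linkage in this way [3]. The $q$-metric spaces are studied further in [4]. Other rules for measuring paths are considered in [5], [6], where the rule is given in advance.

The most general uniqueness theorem we know is due to Culbertson, Guralnik and Stiller [7]. They work with complete weighted graphs and all nonexpansive maps. They show that a class is the image of an idempotent, contracting functor precisely when it is a *clustering domain*, a condition of closure under pullbacks and suprema, and that the functor is then unique. This gives one projection for each domain, expressed as a supremum over that domain. It does not relate these projections to any path formula.

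Our methods are closest to work in metric geometry. Upper bounds by chain lengths originate with Frink [8]; see also [9]. Spaces that are bi-Lipschitz equivalent to a $q$-metric for some $q>1$ are studied by Tyson and Wu, with an appendix by Laakso [10]. The profile used below is a rescaling of the submultiplicative path invariant in [11, Sec. 3]. Mendel and Naor [12] combined the dichotomy for paths with maxima of pullbacks. They showed that the concave transforms of metrics by a fixed function either contain all finite metrics almost isometrically or distort paths polynomially. Their argument is the precedent for our lower bound when the target is already known to consist of $q$-metrics for the critical value of $q$. A general target satisfies no such inequality, and handling it is the new step. The form of our main theorem is modeled on the theorems of Krivine [13] and Maurey and Pisier [14] on $\ell_p$ spaces, which we do not use.

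Sections II and III introduce targets and the axioms. Section IV proves the main result, Theorem 1, which contains the theorem of [1] as the case of a $q$-metric target. The same section gives a necessary and sufficient weakening of the Axiom of Projection and treats all homogeneous triangle inequalities. Section V determines the optimal factor in Theorem 1 and extends the analysis to approximate projections.

## II. Networks and target classes

A *network* $G=(V,E,W)$ is a finite, connected, undirected graph with at least two nodes, no loops, and positive edge weights. The class of networks is $\mathcal N$. A *space* $(X,d)$ is a finite set of at least two points with a symmetric function $d\ge0$ that vanishes exactly on the diagonal. No triangle inequality is assumed. We identify spaces with complete networks, and write $\lambda G$ for $G$ with all weights multiplied by $\lambda>0$.

For $q\in(0,\infty)$ let $\|v\|_q=(\sum_i|v_i|^q)^{1/q}$, and let $\|v\|_\infty=\max_i|v_i|$. We set $1/\infty=0$. The class $\mathcal M_q$ of *$q$-metric spaces* is defined by
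$$d(x,z)\le\|(d(x,y),d(y,z))\|_q .$$
Thus $\mathcal M_1$ consists of the metrics and $\mathcal M_\infty$ of the ultrametrics. Unlike [1], we allow $q<1$. The *canonical projection* $\mathcal P_q^*(G)=(V,d_q^*)$ is given by
$$d_q^*(x,y)=\min\ \big\|\big(W(x_0,x_1),\dots,W(x_{l-1},x_l)\big)\big\|_q ,$$
where the minimum is over simple paths from $x_0=x$ to $x_l=y$. The function $d_q^*$ is the largest $q$-metric on $V$ that is at most $W$ on the edges. It is continuous in $q$. If $G$ has $n$ nodes, Hölder's inequality gives
$$d_p^*\le n^{1/p-1/q}\,d_q^*\qquad(p<q).\tag{1}$$

A *target* $\mathcal C$ is a nonempty class of spaces that is invariant under isometries and under multiplication of $d$ by positive constants. It is *hereditary* if it contains all subspaces of its members. It is *nondegenerate* if, for every $m\ge1$ and $\delta\in(0,1)$, some member contains disjoint $m$-point sets $A,B$ with
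$$\max\{\operatorname{diam}A,\operatorname{diam}B\}\le\delta\operatorname{diam}(A\cup B).\tag{2}$$
The basic example of (2) is the ultrametric $Z(m,\delta)$. It has two groups of $m$ points, with distance $\delta$ within each group and distance $1$ between the groups.

A *chain* with $k$ links in a space is a sequence $x_0,\dots,x_k$, with repetitions allowed. The *profile* of $\mathcal C$ is
$$f(k)=\sup\{d(x_0,x_k):\ (X,d)\in\mathcal C,\ d(x_{i-1},x_i)\le1\text{ for }1\le i\le k\}.$$
It is nondecreasing and $f(1)=1$. Suppose that $f(2)<\infty$. By rescaling, every chain in a member of $\mathcal C$ satisfies
$$d(x_0,x_k)\le f(k)\max_i d(x_{i-1},x_i).\tag{3}$$
Cutting a chain into $k$ pieces of $l$ links gives $f(kl)\le f(k)f(l)$. Hence $f$ is finite and $f(N)\le f(k)^{\lceil\log_kN\rceil}$ for $k\ge2$. It follows that
$$\frac1q:=\lim_{k\to\infty}\frac{\ln f(k)}{\ln k}=\inf_{k\ge2}\frac{\ln f(k)}{\ln k}\tag{4}$$
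exists. We then say that $\mathcal C$ has *exponent* $q\in(0,\infty]$.

The *deviation* $\Delta(n)$ of such a target is the least number $\Delta\ge1$ for which $d\le\Delta\, d_q^*$ in every member with at most $n$ points. Here $d_q^*$ is computed in that member. For $\mathcal M_q$ we have $f(k)=k^{1/q}$ and $\Delta(n)=1$.

## III. Axioms of Projection and Transformation

A *projection onto* $\mathcal C$ is any map $\mathcal P:\mathcal N\to\mathcal C$ that preserves node sets. A map $\phi$ from $G$ to $G'$ is *dissimilarity-reducing* if it is injective on nodes and sends each edge to an edge of no larger weight. We use the axioms of [1], with $\mathcal C$ in place of $\mathcal M_q$.

*(A1) Axiom of Projection.* $\mathcal P(M)=M$ for every $M\in\mathcal C$.

*(A2) Axiom of Transformation.* If $\phi:G\to G'$ is dissimilarity-reducing, then the outputs $d$ and $d'$ of $G$ and $G'$ satisfy $d'(\phi(x),\phi(y))\le d(x,y)$ for all $x,y$.

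A projection that satisfies both axioms is *admissible*. The map $\mathcal P_q^*$ is admissible for $\mathcal M_q$. Many other targets have admissible projections, as the following adaptation of the construction in [7] shows.

**Proposition 1.** *Let $\mathcal C\supseteq\mathcal M_\infty$ be a hereditary target with $f(2)<\infty$. Suppose that it contains the pointwise supremum of every nonempty bounded family of its members on a common set. Then $\mathcal C$ has an admissible projection.*

*Proof.* Given $G$ with $n$ nodes, consider the members $(V,d)\in\mathcal C$ with $d\le W$ on $E$. This family contains $d_\infty^*$, and it is bounded by $f(n)\max W$. Let $\mathcal P(G)$ be its supremum. Axiom (A1) is immediate. If $\phi:G\to G'$ is dissimilarity-reducing, the pullback of $\mathcal P(G')$ by $\phi$ belongs to the family associated with $G$. This gives (A2). ∎

Heredity and closure under suprema hold whenever $\mathcal C$ is defined by bounding distances $d(x_0,x_k)$ by nondecreasing functions of the link lengths of chains.

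## IV. Universality of canonical projections

We first bound every target from above, by a chaining argument in the tradition of [8]. The following partition is used here and in Section V.

Give the links of a chain positive *masses* and fix $\tau>0$. The *greedy partition* starts a block with the first unused link and adds the following links for as long as the mass of the block stays at most $\tau$. Each block either has mass at most $\tau$ or is a single link. Each block but the last, together with the next link, has mass greater than $\tau$.

**Proposition 2.** *Let $\mathcal C$ have exponent $q$. For every $0<p<q$ there is a constant $K_p$ such that $d\le K_pd_p^*$ in every member of $\mathcal C$. Consequently $\Delta(n)=n^{o(1)}$. If $\mathcal C$ is degenerate, then $f$ is bounded and $q=\infty$.*

*Proof.* By (4), we can choose an integer $k\ge2$ with $f(2k)^p\le k$. Give the links of a simple path $x_0,\dots,x_l$ the masses $d(x_{i-1},x_i)^p$, and let $S$ be their sum. We show by induction on $l$ that $d(x_0,x_l)^p\le kS$. This is clear for $l=1$.

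Take the greedy partition with $\tau=S/k$. Any two consecutive blocks have total mass greater than $S/k$, so there are at most $2k$ blocks. The ends of each block are at distance at most $S^{1/p}$. This is clear for a single link, and it follows from the induction hypothesis for a block of mass at most $S/k$. By (3),
$$d(x_0,x_l)^p\le f(2k)^pS\le kS .$$
Thus $K_p=k^{1/p}$ works. By (1), $\Delta(n)\le K_pn^{1/p-1/q}$ for every $p<q$, so $\Delta(n)=n^{o(1)}$.

Finally, suppose that $f$ is unbounded, and fix $m$ and $\delta$. Some chain with links of length at most $1$ has ends more than $f(2m)/\delta$ apart. After its loops are erased, it still has more than $2m$ links. Its first $m$ points and its last $m$ points form disjoint sets of diameter at most $f(2m)$, so they satisfy (2). Hence $\mathcal C$ is nondegenerate. ∎

The exponent is an asymptotic quantity and does not detect constant factors. Nevertheless, it gives a lower bound with no loss on every fixed network. The proof uses chains whose lengths are record points of the normalized profile. This is a simple form of the Pólya peaks of function theory [15].

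**Proposition 3.** *Let $\mathcal C$ be nondegenerate with exponent $q$. For every network $G$ and all distinct nodes $x,y$,*
$$\sup\ d(\phi(x),\phi(y))\ \ge\ d_q^*(x,y),\tag{5}$$
*where the supremum is over all $(X,d)\in\mathcal C$ and all dissimilarity-reducing maps $\phi:G\to(X,d)$.*

*Proof.* Let $G$ have $n$ nodes. Suppose first that $q<\infty$, and fix $p\in(q,\infty)$ and $\varepsilon\in(0,1)$. By (4), $f(k)/k^{1/p}\to\infty$. Hence there are arbitrarily large $N$ such that
$$f(k)<f(N)\,(k/N)^{1/p}\qquad(1\le k<N).\tag{6}$$
In particular $f(N-1)<f(N)$. Choose a chain $z_0,\dots,z_N$ in a member $(X,d)$ of $\mathcal C$, with links of length at most $1$, such that
$$d(z_0,z_N)>\max\{f(N-1),\,(1-\varepsilon)f(N)\}.$$
Its points are distinct, since otherwise a shorter chain would join the same ends. By (6),
$$d(z_i,z_j)\le f(N)\,(|i-j|/N)^{1/p}.\tag{7}$$

We now map $G$ into this chain. Put $L=d_p^*(x,y)$ and $\pi(v)=\min\{1,(d_p^*(x,v)/L)^p\}$. Since $(d_p^*)^p$ is a metric, every edge satisfies $|\pi(u)-\pi(v)|\le(W(u,v)/L)^p$. List the nodes as $v_0=x,v_1,\dots,v_{n-1}=y$ in nondecreasing order of $\pi$. For $N\ge n$ define
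$$\psi(v_i)=\lfloor(N-n+1)\pi(v_i)\rfloor+i .$$
This is strictly increasing in $i$, with $\psi(x)=0$ and $\psi(y)=N$. If $N$ was chosen large enough, every edge satisfies
$$|\psi(u)-\psi(v)|\le N|\pi(u)-\pi(v)|+n\le(1+\varepsilon)N\,(W(u,v)/L)^p .$$
Let $\lambda=L/((1+\varepsilon)^{1/p}f(N))$. By (7), the map $v\mapsto z_{\psi(v)}$ is dissimilarity-reducing from $G$ to $(X,\lambda d)\in\mathcal C$. The images of $x$ and $y$ are at distance at least $(1-\varepsilon)(1+\varepsilon)^{-1/p}L$. Letting $\varepsilon\to0$ and then $p\to q$ proves (5).

Suppose now that $q=\infty$, and put $L=d_\infty^*(x,y)$. Choose $\delta\in(0,1)$ with $\delta L\le\min W$. Take sets $A,B$ as in (2) with $m=n$, and rescale so that $\operatorname{diam}(A\cup B)=L$. Since $\delta<1$, this diameter is attained by some $a\in A$ and $b\in B$.

Let $V_1$ be the set of nodes reachable from $x$ by edges of weight less than $L$. Then $y\notin V_1$, and all edges leaving $V_1$ have weight at least $L$. Inject $V_1$ into $A$ with $x\mapsto a$, and inject $V\setminus V_1$ into $B$ with $y\mapsto b$. This map is dissimilarity-reducing, which proves (5). ∎

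Together, the two propositions locate every admissible projection.

**Theorem 1.** *Let $\mathcal P$ be an admissible projection onto a nondegenerate target $\mathcal C$. Then $\mathcal C$ has an exponent $q\in(0,\infty]$, and for every network $G$ with $n$ nodes the output $(V,d)=\mathcal P(G)$ satisfies*
$$d_q^*\ \le\ d\ \le\ \Delta(n)\,d_q^*,\qquad\Delta(n)=n^{o(1)}.\tag{8}$$
*Moreover, $d\le K_pd_p^*$ for every $p<q$, with $K_p$ independent of $G$, and*
$$q=\min\{p\in(0,\infty]:\ \mathcal M_p\subseteq\mathcal C\}.\tag{9}$$

*Proof.* The output of a two-node network belongs to $\mathcal C$. By rescaling, all two-point spaces belong to $\mathcal C$, and by (A1) they are fixed. Applying (A2) to the inclusion of an edge in $G$ gives
$$d\le W\quad\text{on }E.\tag{10}$$
Consider three distinct points in a member of $\mathcal C$ that form a chain with links of length at most $1$. They are the image of the path with two unit edges under a dissimilarity-reducing map. By (A1) and (A2), the distance between the ends of the chain is at most the output distance between the ends of that path. Hence $f(2)<\infty$, and $q$ is defined.

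For $\phi$ and $(X,d')\in\mathcal C$ as in Proposition 3, the axioms give $d(x,y)\ge d'(\phi(x),\phi(y))$. Taking the supremum gives $d\ge d_q^*$. By (10), canonical distances computed in $(V,d)$ are at most those computed in $G$. The upper bounds therefore follow from Proposition 2, applied to $(V,d)\in\mathcal C$.

If $G\in\mathcal M_q$, then $W=d_q^*\le d\le W$. Thus $G=\mathcal P(G)\in\mathcal C$. Conversely, $\mathcal M_p\subseteq\mathcal C$ implies $f(k)\ge k^{1/p}$, and so $p\ge q$. This proves (9). ∎

No other value of $q$ satisfies (8) with a subpolynomial factor, because $d_q^*$ equals $k^{1/q}$ between the ends of a path with $k$ unit edges. By (A1), $\Delta(n)$ is exactly the worst ratio between $\mathcal P$ and $\mathcal P_q^*$ on at most $n$ nodes. The theorem also has a computational meaning. However complicated the target is, a single all-pairs path computation produces a member of it that is within $n^{o(1)}$ of the admissible output.

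**Remark 1 (Necessity of the hypotheses).** Suppose that (2) fails for some $m,\delta$, and let $\mathcal P$ be admissible. By (10), the output on $Z(m,\delta')$ has diameter less than $\delta'/\delta$. This tends to $0$ with $\delta'$, whereas every canonical distance between the groups is $1$. Thus nondegeneracy is necessary for (8). An example of a degenerate target is the class of equilateral spaces, with the projection that sets every distance to $\min W$.

Invariance under rescaling cannot be dropped either. Let $g(t)=\max\{t,t^2\}$, and consider the spaces for which $g\circ d$ is a metric. Applying $g$, taking shortest paths, and applying $g^{-1}$ satisfies both axioms. This map equals $\mathcal P_1^*$ when the total weight is at most $1$, and $\mathcal P_2^*$ when all weights are at least $1$.

### A. q-metric spaces

For $\mathcal C=\mathcal M_q$ we have $\Delta=1$, and (8) is the uniqueness theorem of [1]. In this case we can say exactly how far (A1) may be weakened.

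**Corollary 1.** *Let $\mathcal T\subseteq\mathcal M_q$ be a target that contains the two-point spaces. The following are equivalent.*

*(a) $\mathcal P_q^*$ is the only projection onto $\mathcal M_q$ that satisfies (A2) and fixes every member of $\mathcal T$.*

*(b) $\mathcal T$ is nondegenerate and has exponent $q$.*

*Proof.* Assume (b), and let $d$ be an output of a projection as in (a). Inequality (10) holds as before. Since $d$ is a $q$-metric, it gives $d\le d_q^*$. Proposition 3, applied to $\mathcal T$, gives $d\ge d_q^*$.

For the converse, let $\mathcal P(G)$ be the pointwise supremum of $\frac12d_q^*$ and of all pullbacks of members of $\mathcal T$ by dissimilarity-reducing maps from $G$. These are $q$-metrics bounded by $d_q^*$, and so is their supremum. Composing maps shows that $\mathcal P$ satisfies (A2), and the identity map shows that it fixes the members of $\mathcal T$.

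If the exponent of $\mathcal T$ is not $q$, its profile satisfies $f(k)<k^{1/q}$ for some $k$. Then $\mathcal P$ and $\mathcal P_q^*$ differ on the path with $k$ unit edges. If (2) fails for $m,\delta$, every dissimilarity-reducing image of $Z(m,\delta/2)$ in a member of $\mathcal T$ has diameter less than $1/2$. Then $\mathcal P$ and $\mathcal P_q^*$ differ on $Z(m,\delta/2)$. ∎

For finite $q$, the nondegeneracy in (b) is automatic by Proposition 2. Besides the two-point spaces, it is therefore enough to fix the multiples of one sequence of $q$-metrics. The sequence need only contain, for infinitely many $k$, a chain of $k$ links of length at most $1$ whose ends are $k^{1/q-o(1)}$ apart.

### B. Generalized triangle inequalities

Let $\Phi:[0,\infty)^2\to[0,\infty)$ be nondecreasing in each variable and homogeneous of degree one, with $\Phi(a,b)\ge\max\{a,b\}$. Let $\mathcal C_\Phi$ be the class of spaces that satisfy $d(x,z)\le\Phi(d(x,y),d(y,z))$. We do not assume that $\Phi$ is associative, so it need not define a length for paths.

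**Corollary 2.** *The target $\mathcal C_\Phi$ has an admissible projection. It satisfies (8), where $q$ is the least $p$ such that $\|(a,b)\|_p\le\Phi(a,b)$ for all $a,b>0$.*

*Proof.* Proposition 1 applies, since $f(2)\le\Phi(1,1)$. The stated inequality implies $\mathcal M_p\subseteq\mathcal C_\Phi$. It is also necessary for this inclusion, because the triangle with sides $a$, $b$ and $\|(a,b)\|_p$ is a $p$-metric. Now use (9). ∎

For $\Phi=K\max\{a,b\}$ and $\Phi=K(a+b)$ with $K\ge1$, we obtain $1/q=\log_2K$ and $1/q=\log_2(2K)$. These are the classical metrization exponents [8], [9]. In general $q$ is not determined by $\Phi(1,1)$. For instance, take the symmetric function with $\Phi(a,b)=a+b^2/a$ for $a\ge b$. Its target contains the triangle with sides $1,1,2$, yet its exponent is $2$.

## V. Properties of the canonical approximation

Theorem 1 raises two quantitative questions. Section V-A determines how large the factor in (8) can be. Section V-B examines what remains true when (A1) holds only approximately.

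### A. Optimality

Fix $q<\infty$. A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to(0,\infty)$ with $\omega(v)=o(v)$. Let $\mathcal C_{q,\omega}$ be the class of all spaces whose chains satisfy
$$d(x_0,x_k)^q\le k\,e^{\omega(\ln k)}\max_i d(x_{i-1},x_i)^q\qquad(k\ge1).\tag{11}$$
This target contains $\mathcal M_q$ and has exponent $q$. It has an admissible projection by Proposition 1.

Every target of exponent $q$ is contained in some $\mathcal C_{q,\omega}$. Indeed, for $\varepsilon\in(0,1]$ choose $c_\varepsilon\ge1$ with $q\ln f(k)\le(1+\varepsilon)\ln k+c_\varepsilon$ for all $k$, and take $\omega(v)=\inf_\varepsilon(\varepsilon v+c_\varepsilon)$. The next theorem thus bounds the deviation of every target of finite exponent, and the bound is attained for every modulus.

**Theorem 2.** *Define $\gamma:[0,\infty)\to[0,\infty)$ by*
$$\int_0^{\gamma(u)}\frac{v}{\omega(v)}\,dv=u .$$
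*Then the deviation of $\mathcal C_{q,\omega}$ satisfies*
$$\ln\Delta(n)=(1+o(1))\,\frac{\gamma(\ln n)}{q}.\tag{12}$$

*Proof.* Raising all distances to the power $q$ reduces the claim to $q=1$. The ratio $\omega(v)/v$ is nonincreasing and tends to $0$, and
$$\gamma'(u)=\omega(\gamma(u))/\gamma(u)\qquad(u>0).\tag{13}$$
Hence $\gamma$ is increasing and concave, with $\gamma(0)=0$ and $\gamma(u)=o(u)$. In particular, $\gamma(tu)\ge t\gamma(u)$ for $0\le t\le1$. Since $\omega\ge\omega(0)$, we also have $\gamma(u)\ge\sqrt{2\omega(0)u}$. Fix $\varepsilon\in(0,1)$.

*Upper bound.* Choose an integer $J\ge3$ with $(J+3)/(J-1)\le e^{\varepsilon\omega(0)/2}$. Choose $u_0>0$ such that, for $u\ge u_0$,
$$(1+\varepsilon)\Big(1-\frac{\gamma(u)}u\Big)\ge1,\qquad\gamma(u)-2J\ln J\ge\max\Big\{\ln J,\ \frac{1+\varepsilon/2}{1+\varepsilon}\gamma(u)\Big\}.\tag{14}$$
For $S\ge1$ put
$$F(S)=f(\lceil e^{u_0}\rceil)\,S\,e^{(1+\varepsilon)\gamma(\ln S)}.$$
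Give the links of a chain the masses $\max\{1,d(x_{i-1},x_i)\}$, and let $S$ be their sum. We prove by induction on the number of links that the ends of the chain are at distance at most $F(S)$. There are at most $S$ links, so this follows from (3) if $S\le e^{u_0}$. Assume that $u=\ln S>u_0$.

Consider the $J$ real numbers $k=e^{\gamma(u)}J^{-2j}$ with $1\le j\le J$, and put $\tau=S/k$. The corresponding intervals $(\tau/J,\tau J]$ are disjoint. We can therefore fix $k$ so that the links with mass in $(\tau/J,\tau J]$ have total mass at most $S/J$. By (14), $k\ge J$ and $\tau\ge1$.

Let the greedy partition at $\tau$ have $N$ blocks, and let $w_t$ be the mass of the link that follows block $t$. Then
$$(N-1)\tau\le S+\sum_{t=1}^{N-1}\min\{w_t,\tau\}.$$
In the sum, the terms with $w_t\le\tau/J$ contribute at most $(N-1)\tau/J$. The terms with $w_t>\tau J$ are at most $w_t/J$ each, so they contribute at most $S/J$. The remaining terms contribute at most $S/J$ by the choice of $k$. Hence
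$$N\le1+k\,\frac{J+2}{J-1}\le k\,\frac{J+3}{J-1}\le e^{\gamma(u)}.$$
By (11) and the choice of $J$,
$$f(N)\le k\,e^{(1+\varepsilon/2)\omega(\gamma(u))}.\tag{15}$$

The ends of each block are at distance at most $F(\tau)$. For a block of mass at most $\tau$, this follows from the induction hypothesis. A single link has length at most $S\le\tau e^{\gamma(u)}$. This is at most $F(\tau)$, because concavity and (14) give
$$(1+\varepsilon)\gamma(\ln\tau)\ge(1+\varepsilon)\gamma(u-\gamma(u))\ge\gamma(u).$$
Concavity also gives $\gamma(\ln\tau)\le\gamma(u)-\gamma'(u)\ln k$. Together with (13) and (14), this yields
$$F(\tau)\le\frac{F(S)}k\,e^{-(1+\varepsilon/2)\omega(\gamma(u))}.\tag{16}$$
By (3), (15) and (16), the ends of the chain are at distance at most $f(N)F(\tau)\le F(S)$. This completes the induction.

Now take distinct points $x,y$ in a member with at most $n$ points, and rescale so that $d_1^*(x,y)=n$. A shortest path has mass at most $2n$, so $\Delta(n)\le F(2n)/n$. Therefore $\ln\Delta(n)\le(1+\varepsilon+o(1))\gamma(\ln n)$.

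*Lower bound.* Choose $u_1>0$ such that $\gamma(u)\le\varepsilon u$ for $u\ge u_1$. For $t\ge1$ define the increasing function
$$h(t)=t\,e^{(1-\varepsilon)\gamma(\ln t)-\gamma(u_1)}.$$
Let $X=\{0,\dots,2^m-1\}$. For $i\ne j$, let $U(i,j)$ be the size of the smallest dyadic block $\{a2^r,\dots,(a+1)2^r-1\}$ that contains both points. Then $U$ is an ultrametric and $U(i,j)>|i-j|$. Set
$$d(i,j)=\max\{U(i,j),\,h(|i-j|)\}\qquad(i\neq j).$$

We verify (11). Consider a chain with $k$ links from $i$ to $j\ne i$, and let $\mu$ be its largest link length. Put $t=|i-j|$, $u=\ln t$ and $v=\ln k$. The ultrametric inequality gives $\mu\ge U(i,j)>t$. It remains to show that $h(t)\le ke^{\omega(v)}\mu$.

If $u\le u_1$ or $v\ge\gamma(u)$, then $h(t)\le kt\le k\mu$. Otherwise $v<\gamma(u)\le\varepsilon u$, so $t/k\ge1$. Some link joins integers that differ by at least $t/k$, and hence $\mu\ge h(t/k)$. Also $\gamma(u-v)\ge(1-\varepsilon)\gamma(u)$. By concavity and (13),
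$$(1-\varepsilon)\big(\gamma(u)-\gamma(u-v)\big)\le(1-\varepsilon)\,v\,\frac{\omega(\gamma(u-v))}{\gamma(u-v)}\le v\,\frac{\omega(\gamma(u))}{\gamma(u)}\le\omega(v).$$
The last step uses $v<\gamma(u)$. Thus $h(t)\le ke^{\omega(v)}h(t/k)$, and $(X,d)\in\mathcal C_{1,\omega}$.

Since $h(1)\le1$, we have $d(i,i+1)=U(i,i+1)$. The path $0,1,\dots,2^m-1$ therefore has length $\sum_{r=1}^m2^{m-r}2^r=m2^m$. With $m=\lfloor\log_2n\rfloor$ we obtain
$$\Delta(n)\ge\frac{h(2^m-1)}{m2^m}=e^{(1-\varepsilon-o(1))\gamma(\ln n)},$$
because $\ln m=o(\gamma(\ln n))$. Letting $\varepsilon\to0$ in both bounds proves (12). ∎

For large $u$ we have $\gamma(u)\ge u\gamma'(u)\ge\omega(u)$. Hence the factor $n^{o(1)}$ in Theorem 1 cannot be replaced by any one subpolynomial function that is valid for all targets of a given finite exponent.

The factor need not be bounded even if $f(k)\le Kk^{1/q}$ for a constant $K>1$. Taking $\omega=q\ln K$ shows that the worst deviation among such targets of exponent $q$ is
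$$\exp\Big((1+o(1))\sqrt{\tfrac2q\,\ln K\,\ln n}\Big).$$

### B. Stability

Some natural targets have no admissible projection, so it is reasonable to relax (A1). The *tolerance* $D(n)$ of a projection onto $\mathcal C$ is the least $D\in[1,\infty]$ such that, for every $(X,\rho)\in\mathcal C$ with at most $n$ points, the output lies between $\rho/D$ and $D\rho$. Axiom (A1) says that $D(n)=1$ for all $n$.

A projection is *homogeneous* if $\mathcal P(\lambda G)=\lambda\mathcal P(G)$ for all $\lambda>0$. A target is *closed* if it contains every space that is a pointwise limit of its members. Part (iii) below is proved by iterating a fixed loss over many scales, as in the metric dichotomies of [11], [12].

**Theorem 3.** *Let $\mathcal C$ be a closed, hereditary, nondegenerate target of exponent $q$.*

*(i) If a projection onto $\mathcal C$ satisfies (A2), its output on every $n$-node network satisfies*
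$$d_q^*/D(n)\le d\le D(2)\,\Delta(n)\,d_q^* .$$

*(ii) If $\mathcal M_q\subseteq\mathcal C$, some homogeneous projection onto $\mathcal C$ satisfies (A2) and has tolerance $n^{o(1)}$.*

*(iii) If $\mathcal M_q\not\subseteq\mathcal C$, there is $c>0$ such that every homogeneous projection onto $\mathcal C$ that satisfies (A2) has $D(n)\ge n^c$ for all large $n$.*

*Proof.* By heredity, the space in Proposition 3 may be replaced by the image of $\phi$, which has $n$ points. Axiom (A2) then gives the lower bound in (i). The argument for (10) now gives $d\le D(2)W$ on edges, and the upper bound follows as in Theorem 1. For (ii), take $\mathcal P_q^*$, whose tolerance is $\Delta(n)$.

For (iii), raising weights and distances to the power $q$ reduces the finite case to $q=1$. Choose $(X,\rho)\in\mathcal M_q\setminus\mathcal C$. When $q=1$ we may take $\rho$ to be integer valued, because $\mathcal C$ is closed and scale invariant and the rational metrics are dense among the metrics on $X$. By closedness there is $\eta>0$ such that
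$$\text{no }(X,d)\in\mathcal C\text{ satisfies }\lambda\rho\le d\le(1+\eta)\lambda\rho\text{ for any }\lambda>0.\tag{17}$$
We will find an integer $K\ge2$ and a number $\theta<1$, depending only on $\mathcal C$, and numbers $b(N)$ for $N\ge1$, such that
$$b(1)\le D(2),\qquad b(N)\ge1/D(2N),\qquad b(KN)\le\theta\,b(N).\tag{18}$$
These inequalities give $D(2K^j)^2\ge D(2)D(2K^j)\ge\theta^{-j}$ for all $j$. Since $D$ is nondecreasing, (iii) follows.

*The case $q=1$.* Let $\Lambda_N$ be the space $\{0,\dots,N\}$ with distances $|i-j|$. Let $Nb(N)$ be the distance between $0$ and $N$ in $\mathcal P(\Lambda_N)$. The first two inequalities in (18) follow from the definition of $D$ and from (i).

Form a network $Y$ by attaching, for each pair $\{u,v\}\subseteq X$, a separate copy of $\rho(u,v)\Lambda_N$ with ends $u$ and $v$. Let $d$ be the output on $Y$. By homogeneity and (A2),
$$d(x,y)\le N\rho(x,y)\,b(N)\qquad(x,y\in X).\tag{19}$$

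For a lower bound, fix distinct $x,y\in X$ and put $L=N\rho(x,y)$ and $R=\max\rho$. Let $s$ be the shortest path distance from $x$ in $Y$. Then $s(u)=N\rho(x,u)$ for $u\in X$. At node $i$ of the copy that joins $u$ to $v$, the function $s$ equals
$$\min\{s(u)+i\rho(u,v),\ s(v)+(N-i)\rho(u,v)\}.$$
Thus $s$ takes integer values in $[0,2RL]$. It takes each value at most twice in each copy, and hence at most $|X|^2$ times in all.

Let $\pi(v)\in\{0,\dots,L\}$ be the distance from $s(v)$ to $2L\mathbb Z$. Then $\pi(x)=0$, $\pi(y)=L$, and $|\pi(u)-\pi(v)|\le W(u,v)$ on every edge of $Y$. Each level set of $\pi$ has at most $\nu=2R|X|^2$ nodes. Give the nodes in each level set distinct labels $\ell(v)\in\{0,\dots,\nu-1\}$, with $\ell(x)=0$ and $\ell(y)=\nu-1$. For an integer $K\ge\nu(R+1)$, put
$$\psi(v)=\lfloor(KN-\nu+1)\,\pi(v)/L\rfloor+\ell(v).$$
Since $(KN-\nu+1)/L\ge\nu$, this is an injection into $\{0,\dots,KN\}$, with $\psi(x)=0$ and $\psi(y)=KN$. All weights of $Y$ are at least $1$, so on every edge
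$$|\psi(u)-\psi(v)|\le\frac{KN}{L}W(u,v)+\nu\le\frac{K+\nu R}{\rho(x,y)}\,W(u,v).$$
Hence $\psi$ is dissimilarity-reducing from $Y$ to $\frac{\rho(x,y)}{K+\nu R}\Lambda_{KN}$, and
$$d(x,y)\ge N\rho(x,y)\,\frac{b(KN)}{1+\nu R/K}.\tag{20}$$
The restriction of $d$ to $X$ belongs to $\mathcal C$. Comparing (19) and (20) with (17) gives the last inequality in (18), with $\theta=(1+\nu R/K)/(1+\eta)$. This is less than $1$ for large $K$.

*The case $q=\infty$.* Applying (A2) to isometries shows that all distances between the two groups in $\mathcal P(Z(N,\delta))$ have a common value $b(N,\delta)$. By (A2) it is nondecreasing in $\delta$. Let $b(N)$ be its limit as $\delta\to0$. The first two inequalities in (18) follow as before.

Let $K=|X|$, let $r$ be the least positive value of $\rho$, and let $0<\delta<r$. Form $Y$ by enlarging each point of $X$ to a group of $N$ points at mutual distance $\delta$, keeping the distances $\rho$ between groups. Let $d$ be the output on $Y$.

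For distinct $x,y\in X$, the space $Y$ contains $\rho(x,y)Z(N,\delta/\rho(x,y))$. It also has a dissimilarity-reducing map into $\rho(x,y)Z(KN,\delta/\rho(x,y))$. This map sends the groups of the points $z$ with $\rho(x,z)<\rho(x,y)$ to one side and all other groups to the other side. Therefore
$$\rho(x,y)\,b(KN)\le d(x,y)\le\rho(x,y)\,b(N,\delta/r).$$
By (17), $(1+\eta)b(KN)\le b(N,\delta/r)$. Letting $\delta\to0$ gives (18) with $\theta=1/(1+\eta)$. ∎

For example, the finite subsets of $\ell_1$ form a closed hereditary target of exponent $1$ that omits some metric, and so do those of $\ell_2$. It was shown in [7] that the first of these, the class of cut metrics, has no exact functorial projection. Theorem 3 shows that, for both targets, every homogeneous map satisfying (A2) misses (A1) by a polynomial factor, even though (A2) involves only injective maps. In particular, such a map distorts shortest path distances polynomially. Without (A2), distortion $O(\log n)$ is attainable [16].

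## VI. Conclusion

We removed the $q$-triangle inequality from the hypotheses of the uniqueness theorem for metric projections. For any nondegenerate scale-invariant target, the axioms of Projection and Transformation determine an exponent $q$, force the target to contain all $q$-metrics, and place the projection within a subpolynomial factor of $\mathcal P_q^*$. For finite $q$ we found the optimal growth of this factor. We also determined which scale-invariant classes must be fixed to obtain exact uniqueness. Finally, for closed hereditary targets of exponent $q$ that are nondegenerate, a homogeneous map can satisfy the Axiom of Transformation with subpolynomial tolerance exactly when the target contains $\mathcal M_q$.
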